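# On the convergence of the dual variables in regularized state constrained Neumann control problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a linear-quadratic elliptic Neumann control problem in dimension two or three, with pointwise state constraints in an inner Lipschitz subdomain and under a Slater condition. Its Lagrange multiplier need not be unique. For two classes of problems we determine exactly which parameter functions of the virtual control regularization guarantee convergent multipliers and adjoint states. For Hölder continuous bounds the threshold is a power law. If the active set is the closure of a smooth domain with connected complement, and the control constraints are inactive somewhere, it is logarithmic, with exponent 7/4 in dimension two and 7/2 in dimension three. Above the thresholds, the adjoint state of minimal $L^2$-norm is selected. The Moreau–Yosida regularization lies below both. Its multipliers can fail to converge even for the constraint $y\ge0$, smooth data and inactive control constraints.

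**Keywords:** optimal control, state constraints, boundary control, virtual control, Moreau–Yosida regularization, Lagrange multipliers.

## 1. Problem formulation

Our subject is the set of Lagrange multipliers of the problem

$$
(\mathrm P)\left\{\begin{array}{lll}
\text{minimize}&\frac12\|y-y_d\|^2_{L^2(\Omega)}+\frac\nu2\|u\|^2_{L^2(\Gamma)}\\[2pt]
\text{subject to}&-\Delta y+y=0\ \text{ in }\Omega,\qquad \partial_ny=u\ \text{ on }\Gamma,\\
&u_a\le u\le u_b\ \text{ on }\Gamma,\qquad y\ge y_c\ \text{ in }\Omega'.
\end{array}\right.
$$

Here $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded domain with $C^{1,1}$ boundary $\Gamma$, and $\Omega'\subset\subset\Omega$ is a Lipschitz domain. The data are $y_d\in L^2(\Omega)$, $y_c\in C^{0,\alpha}(\overline{\Omega'})$ with $0<\alpha<1$, and numbers $\nu>0$, $u_a<u_b$. We always assume the Slater condition: some control $\hat u$ between the bounds has a state strictly larger than $y_c$ on $\overline{\Omega'}$.

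Krumbiegel and Rösch (2008) regularize (P) by means of a virtual control $v$:

$$
(\mathrm P_\varepsilon)\left\{\begin{array}{lll}
\text{minimize}&\frac12\|y-y_d\|^2_{L^2(\Omega)}+\frac\nu2\|u\|^2_{L^2(\Gamma)}+\frac{\psi(\varepsilon)}2\|v\|^2_{L^2(\Omega)}\\[2pt]
\text{subject to}&-\Delta y+y=\phi(\varepsilon)v\ \text{ in }\Omega,\qquad \partial_ny=u\ \text{ on }\Gamma,\\
&u_a\le u\le u_b\ \text{ on }\Gamma,\qquad y\ge y_c-\xi(\varepsilon)v\ \text{ in }\Omega'.
\end{array}\right.
$$

We take $\psi,\xi>0$ and $\phi\ge0$. The choice $\phi=0$ is the Moreau–Yosida regularization with penalty parameter $\psi/\xi^2$. Throughout we write

$$
a=\frac{\xi}{\sqrt\psi},\qquad b=\frac{\phi}{\sqrt\psi},\qquad \tau=\frac\phi\xi,\qquad N=\ln\frac{\psi}{\xi^2},\qquad \theta=a^{\frac{\alpha}{\alpha+d}},
$$

and we assume $a,b\to0$ as $\varepsilon\to0$.

One motive of Krumbiegel and Rösch is that the multiplier and the adjoint state of (P) may be non-unique if the state constraint is active on an open set. In contrast, $(\mathrm P_\varepsilon)$ has unique dual variables $\mu_\varepsilon,p_\varepsilon$. Their analysis concerns the primal variables, and for $d=2$ it bounds the error by $C(a+b)^{\alpha/(\alpha+2)}$. This leaves two questions. Does the regularization single out a multiplier of (P)? And what is the use of $\phi$, given that the error bound is smallest for $\phi=0$?

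For the dual variables, the results known to us give boundedness and convergence of subsequences; see Hintermüller and Kunisch (2006), Krumbiegel, Meyer and Rösch (2010), and, for an augmented Lagrangian method, Karl, Neitzel and Wachsmuth (2018). This suffices if the multiplier is unique. If there is a multiplier in $L^2$, the quadratic penalty selects the one of minimal norm, by Tikhonov's selection principle (see Attouch, 1996). Neither argument applies when there are many multipliers and none of them lies in $L^2$.

We show that the two questions have a common answer. Call a domain $D\subset\subset\Omega$ *regular* if $\partial D$ is of class $C^\infty$ and $\Omega\setminus\overline D$ is connected. Consider the conditions

$$
\lim_{\varepsilon\to0}\frac b\theta=\infty \tag{H}
$$

and

$$
\lim_{\varepsilon\to0}\frac{\tau}{N^\gamma}=\infty,\qquad \gamma:=\frac d2+\frac{d^2-1}4=\begin{cases}7/4,&d=2,\\ 7/2,&d=3.\end{cases} \tag{R}
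$$

- The dual variables converge for all problems (P) with the given $d$ and $\alpha$ **if and only if** (H) holds (Theorems 1 and 5).
- They converge for all problems whose active set is the closure of a regular domain, and whose control constraints are inactive somewhere, **if and only if** (R) holds (Theorems 2 and 4).
- In both cases the limit is the adjoint state of minimal $L^2$-norm, together with its multiplier.
- Let $\Omega'$ be regular, $y_c=0$ and $u_a<0<u_b$. The targets with a fully active constraint and a non-unique multiplier form an increasing union of closed sets. In each of these, the Moreau–Yosida multipliers diverge generically, and the regularized active sets alternate between almost all of $\Omega'$ and almost nothing (Theorem 3).

Thus the virtual control in the state equation is what enforces convergence of the dual variables. No choice with $\phi\le\xi$ guarantees it, and this includes all choices tested by Krumbiegel and Rösch (2008).

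Besides Tikhonov's principle we use balayage, Bernstein's inequality, Jackson kernels and Baire's theorem, all of which are classical. The idea of estimating a maximum through the volume of a superlevel set is taken from Lemma 4 of Krumbiegel and Rösch (2008) and from Hintermüller, Schiela and Wollner (2014). The key step is to identify the cost $a^2N^{2\gamma}$ of regularizing a point mass on the boundary of an active region. If this cost dominates $b^2$, an arbitrarily light point mass can drive the whole regularized multiplier out of the interior.

Section 2 contains the optimality systems and a basic inequality. Sufficiency of (H) and (R) is proved in Section 3, and necessity in Section 4.

## 2. Optimality conditions and basic estimates

The norm and inner product of $L^2(\Omega)$ carry no index. Functions on subdomains are extended by zero and identified with measures. We write $\langle\mu,z\rangle=\int z\,d\mu$, $|\mu|$ for the total mass, and $\rightharpoonup$ for weak-$*$ convergence of measures on $\overline{\Omega'}$. Put

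$$L=-\Delta+1,\qquad \mathcal H=\{z\in L^2(\Omega):Lz=0\}.$$

Let $S_1u$ solve $Ly=0$, $\partial_ny=u$, and let $S_2f$ solve $Ly=f$, $\partial_ny=0$. The operator $S_2$ is self-adjoint and positive in $L^2(\Omega)$. It maps into $H^2(\Omega)$ (Grisvard, 1985), which is compactly embedded in $C(\overline\Omega)$. By transposition it extends to measures on $\overline{\Omega'}$, and

$$
(S_2\mu,u)_{L^2(\Gamma)}=\langle\mu,S_1u\rangle,\qquad (S_2\mu,L\chi)=\langle\mu,\chi\rangle\quad\forall\chi\in C_c^\infty(\Omega). \tag{1}
$$

In particular, $S_2$ is injective. By compactness and $H^2$-regularity near $\Gamma$, the convergence $\mu_n\rightharpoonup\mu$ implies $S_2\mu_n\to S_2\mu$ in $L^2(\Omega)$ and in $C(\Gamma)$.

Let $(\bar u,\bar y)$ solve (P), let $A=\{x\in\overline{\Omega'}:\bar y(x)=y_c(x)\}$ be the active set, and define

$$p[\mu]=S_2(\bar y-y_d-\mu).$$

A *multiplier* is a measure $\mu\ge0$ on $A$ such that

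$$
(p[\mu]+\nu\bar u,u-\bar u)_{L^2(\Gamma)}\ge0\qquad\text{whenever }u_a\le u\le u_b. \tag{2}
$$

By the Slater condition, the set $\Lambda$ of multipliers is nonempty and bounded (Casas, 1993). It is also convex and weak-$*$ closed. Hence there is exactly one $\mu^\dagger\in\Lambda$ whose adjoint state $p^\dagger=p[\mu^\dagger]$ has minimal norm.

By (2), $\bar u$ is the pointwise projection of $-p[\mu]/\nu$ onto $[u_a,u_b]$, so it is continuous. We call two measures *equivalent* if they agree on $\mathcal H$. By (1), every nonnegative measure on $A$ that is equivalent to a multiplier is again a multiplier.

The map $v\mapsto(\xi v+\phi S_2v)|_{\Omega'}$ is coercive on $L^2(\Omega')$ and thus surjective. Therefore the solution $(u_\varepsilon,v_\varepsilon,y_\varepsilon)$ of $(\mathrm P_\varepsilon)$ has a multiplier $\mu_\varepsilon\in L^2(\Omega')$ (Zowe and Kurcyusz, 1979). With $w_\varepsilon=\sqrt\psi\,v_\varepsilon$, the optimality system reads

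$$
y_\varepsilon=S_1u_\varepsilon+bS_2w_\varepsilon,\qquad p_\varepsilon=S_2(y_\varepsilon-y_d-\mu_\varepsilon),\qquad w_\varepsilon=a\mu_\varepsilon-bp_\varepsilon, \tag{3}
$$

$$
(p_\varepsilon+\nu u_\varepsilon,u-u_\varepsilon)_{L^2(\Gamma)}\ge0\qquad\text{whenever }u_a\le u\le u_b, \tag{4}
$$

$$
\mu_\varepsilon\ge0,\qquad y_\varepsilon+aw_\varepsilon-y_c\ge0,\qquad \mu_\varepsilon(y_\varepsilon+aw_\varepsilon-y_c)=0\quad\text{in }\Omega'. \tag{5}
$$

The multiplier is unique, because (3) gives

$$
(a+bS_2)\mu_\varepsilon=w_\varepsilon+bS_2(y_\varepsilon-y_d). \tag{6}
$$

For fixed $\varepsilon$, all these quantities depend continuously on $(y_d,y_c)$ in the $L^2$-norms. Indeed, by surjectivity a translation of $v$ moves $y_c$ into the linear part of a strongly convex quadratic objective.

We abbreviate $E_\varepsilon^2=\nu\|u_\varepsilon-\bar u\|^2_{L^2(\Gamma)}+\|y_\varepsilon-\bar y\|^2$.

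**Lemma 1** *For all $\mu\in\Lambda$ and $0\le\eta\in L^2(\Omega')$,*

$$
2E_\varepsilon^2+2\langle\mu_\varepsilon,\bar y-y_c\rangle+\|w_\varepsilon\|^2\le\|a\eta-bp[\eta]\|^2+2\langle\mu-\eta,y_c-S_1u_\varepsilon\rangle. \tag{7}
$$

*Proof.* Insert $u_\varepsilon$ in (2) and $\bar u$ in (4), and add. By (1) and $S_1(u_\varepsilon-\bar u)=y_\varepsilon-\bar y-bS_2w_\varepsilon$,

$$E_\varepsilon^2\le\langle\mu_\varepsilon-\mu,y_\varepsilon-\bar y\rangle-b(p[\mu]-p_\varepsilon,w_\varepsilon).$$

We have $y_\varepsilon=y_c-aw_\varepsilon$ where $\mu_\varepsilon>0$, and $\bar y=y_c$ on the support of $\mu$. With the last equation in (3), this gives

$$E_\varepsilon^2+\langle\mu_\varepsilon,\bar y-y_c\rangle+\|w_\varepsilon\|^2\le\langle\mu,y_c-y_\varepsilon\rangle-b(p[\mu],w_\varepsilon).$$

Write $\mu=\eta+(\mu-\eta)$ and use $y_c-y_\varepsilon\le aw_\varepsilon$ for the first part. Since $p[\eta]=p[\mu]+S_2(\mu-\eta)$, the right side is at most

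$$(a\eta-bp[\eta],w_\varepsilon)+\langle\mu-\eta,y_c-S_1u_\varepsilon\rangle .$$

Young's inequality yields (7). ∎

**Lemma 2** *As $\varepsilon\to0$, the masses $|\mu_\varepsilon|$ are bounded and*

$$
2E_\varepsilon^2+2\langle\mu_\varepsilon,\bar y-y_c\rangle+\|w_\varepsilon\|^2\le\big(b\|p^\dagger\|+o(1)\,b+C\theta\big)^2. \tag{8}
$$

*If $\mu_\varepsilon\rightharpoonup\mu^*$ along a sequence, then $\mu^*\in\Lambda$, and $p_\varepsilon\to p[\mu^*]$ in $L^2(\Omega)$ and in $C(\Gamma)$. If in addition $\tau\to\infty$ along this sequence, then*

$$
\|p[\mu^*]\|\le\liminf\|w_\varepsilon\|/b. \tag{9}
$$

*Proof.* Since $(\bar u,0)$ is feasible for $(\mathrm P_\varepsilon)$, both $y_\varepsilon$ and $w_\varepsilon$ are bounded in $L^2(\Omega)$. Inserting $\hat u$ in (4) gives $\langle\mu_\varepsilon,S_1\hat u-S_1u_\varepsilon\rangle\le C$. By (5) and (6),

$$\langle\mu_\varepsilon,y_c-S_1u_\varepsilon\rangle=((a+bS_2)\mu_\varepsilon,w_\varepsilon)$$

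is bounded. Hence $\langle\mu_\varepsilon,S_1\hat u-y_c\rangle\le C$, and the Slater condition bounds the masses.

Let $r=a^{2/(\alpha+d)}$, so that $\theta=r^{\alpha/2}=ar^{-d/2}$, and put

$$\eta=\int\frac{\mathbf 1_{B_r(x)\cap\Omega'}}{|B_r(x)\cap\Omega'|}\,d\mu^\dagger(x).$$

As $\Omega'$ is Lipschitz, $a\|\eta\|\le C\theta$. Moreover, $\eta\rightharpoonup\mu^\dagger$, so $p[\eta]\to p^\dagger$. The functions $y_c-S_1u_\varepsilon$ are bounded in $C^{0,\alpha}(\overline{\Omega'})$ by interior regularity. The last term of (7) with $\mu=\mu^\dagger$ is therefore at most $C\theta^2$. This proves (8).

By (8), $E_\varepsilon\to0$ and $\mu^*$ is carried by $A$. The convergence of $p_\varepsilon$ follows from (3), and (4) passes to the limit. Finally, if $\tau\to\infty$, then $w_\varepsilon/b=\mu_\varepsilon/\tau-p_\varepsilon$ tends to $-p[\mu^*]$ in $L^1(\Omega)$. Fatou's lemma gives (9). ∎

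Consequently, $\mu_\varepsilon$ converges weakly-$*$ if and only if $p_\varepsilon$ converges in $L^2(\Omega)$. We then say that *the dual variables converge*, and otherwise that they *diverge*.

## 3. Convergence of the dual variables

### 3.1. Hölder continuous bounds

**Theorem 1** *If (H) holds, then $\mu_\varepsilon\rightharpoonup\mu^\dagger$ and $p_\varepsilon\to p^\dagger$ in $L^2(\Omega)$. Moreover, $E_\varepsilon=o(b)$.*

*Proof.* Condition (H) implies $\tau\to\infty$. By (8),

$$\limsup\,(2E_\varepsilon^2+\|w_\varepsilon\|^2)/b^2\le\|p^\dagger\|^2.$$

By (9), every accumulation point $\mu^*\in\Lambda$ satisfies $\|p[\mu^*]\|\le\|p^\dagger\|$, so $\mu^*=\mu^\dagger$. Now (9) gives $\liminf\|w_\varepsilon\|/b\ge\|p^\dagger\|$, and hence $E_\varepsilon/b\to0$. ∎

The ratio $b/\theta$ may grow arbitrarily slowly. Convergence of the dual variables therefore costs only an arbitrarily slowly growing factor in the error bound $C\theta$ that holds for $\phi=0$.

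### 3.2. Auxiliary results for regular domains

The spherical means of a solution of $Lz=0$ in a ball are fixed positive multiples of its value at the center. Hence every radial $0\le\rho\in C_c^\infty(\mathbb R^d)$, $\rho\ne0$, can be normalized so that $(\rho*z)(x)=z(x)$ whenever $Lz=0$ in a ball about $x$ containing $x+\operatorname{supp}\rho$. We call such a function a *mean value kernel*. Its mass tends to one as its support shrinks to the origin.

Let $D$ be a smooth bounded domain and $\ell_D(x)=\operatorname{dist}(x,\partial D)$. The Poisson kernel of $L$ satisfies

$$
c\,\ell_D(x)|x-x'|^{-d}\le P_D(x,x')\le C\,\ell_D(x)|x-x'|^{-d},\qquad x\in D,\ x'\in\partial D, \tag{10}
$$

see Hueber and Sieveking (1982) and Zhao (1986). The *balayage* of a measure $\mu\ge0$ on $\overline D$ is

$$\mathcal B\mu=\mu|_{\partial D}+\Big(\int_DP_D(x,\cdot)\,d\mu(x)\Big)dS .$$

For $D\subset\subset\Omega$ it is equivalent to $\mu$, and $|\mathcal B\mu|\le|\mu|$. By (10), $\mu(D)>0$ implies $\mathcal B\mu\ge c\,dS$ with some $c>0$. If $\mu\in L^\infty(D)$, then $\mathcal B\mu$ has a bounded density.

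For the rest of this section, $D$ is regular and $D_N=\{x\in D:\ell_D(x)<1/N\}$.

**Lemma 3** *Let $\sigma$ be a signed measure on $\overline D$ such that $S_2\sigma$ vanishes on a nonempty open part of $\Gamma$. Then $\langle\sigma,h\rangle=0$ for all $h$ with $Lh=0$ near $\overline D$. If $\sigma$ is carried by $\partial D$, then $\sigma=0$.*

*Proof.* The function $S_2\sigma$ has zero Cauchy data on that part of $\Gamma$. Its extension by zero across this part solves $Lz=0$ and is analytic. As $\Omega\setminus\overline D$ is connected, $S_2\sigma$ vanishes there. With a cutoff $\chi$ equal to one near $\overline D$, we get $\langle\sigma,h\rangle=(S_2\sigma,L(\chi h))=0$.

For $f\in C^\infty(\mathbb R^d)$, solve $Lh_t=0$ in the $t$-neighborhood of $D$ with boundary values $f$. By the Schauder estimates, the functions $h_t$ are uniformly Lipschitz for small $t$. So $h_t\to f$ uniformly on $\partial D$, which gives the second claim. ∎

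Elements of $\mathcal H$ that are not too small on $D$ behave there like polynomials of degree $N$.

**Lemma 4** *Let $N\ge1$, $z\in\mathcal H$, $M=\max_{\overline D}|z|$ and $m=\max_{\overline D}z>0$. Suppose that $\|z\|\le e^NM$. Then, with constants depending only on $D$ and $\Omega$,*

$$
|\nabla z|\le CNM,\qquad|\nabla^2z|\le CN^2M\quad\text{on }\overline D, \tag{11}
$$

$$
\int_{\partial D}|z|\,dS\ge cN^{1-d}M, \tag{12}
$$

$$
\big|\{x\in D_N:z(x)\ge m/2\}\big|\ge cN^{-d}(m/M)^{\frac{d+1}2}, \tag{13}
$$

$$
\int_{\partial D}(z-t)_+^{j+1}\,dS\le CNM\int_{D_N}(z-t)_+^j\,dx\qquad(t\ge0,\ j=1,2). \tag{14}
$$

*Proof.* Each point of $\overline D$ lies in a closed ball $\overline B\subset\overline D$ of fixed radius. By interior analyticity, $z$ extends holomorphically to a fixed complex neighborhood of $\overline D$, where it is bounded by $C\|z\|$. On a great circle of $\partial B$, its $l$-th Fourier coefficient is therefore at most $Ce^{N-c|l|}M$.

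Truncate the Fourier series at $|l|\le C'N$ with $C'$ large. The remainder is $O(M)$ in $C^3$, and Bernstein's inequality applies to the truncated series. So derivatives of order $i\le3$ along great circles are at most $CN^iM$, and $\|z\|_{C^3(\partial B)}\le CN^3M$. Interpolation and the Schauder estimate give $\|z\|_{C^{2,1/2}(\overline B)}\le CN^{5/2}M$. Interpolating with $|z|\le M$ yields (11).

By the maximum principle, $M$ and $m$ are attained on $\partial D$. We have $|z|\ge M/2$ on a boundary ball of radius $c/N$, which proves (12).

At a boundary point where $z=m$, the tangential gradient vanishes. Hence $z\ge3m/4$ on a boundary ball of radius $cN^{-1}\sqrt{m/M}$. On the inner normals of length $cN^{-1}m/M$ over this ball, $z\ge m/2$. This proves (13).

Finally, if $x'\in\partial D$ and $z(x')>t$, then $z-t\ge(z(x')-t)/2$ on the inner normal of length $c(z(x')-t)/(NM)$. Integration over these normals gives (14). ∎

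Let $\omega$ be a measure on $\partial D$ with $\omega\ge c\,dS$ for some $c>0$. Denote by $K_N(\omega)$ the smallest nonnegative constant such that

$$
\langle\omega,z\rangle\le K_N(\omega)\|z_+\|_{L^2(D_N)}+|\omega|e^{-N}\|z\|\qquad\forall z\in\mathcal H. \tag{15}
$$

**Lemma 5** *We have $K_N(\omega)=O(N^\gamma)$ as $N\to\infty$. If $\omega=\delta_{x_0}+q\,dS$ with $x_0\in\partial D$, $q\in L^1(\partial D)$ and $q\ge c|x-x_0|^{-1/2}$, $c>0$, then $K_N(\omega)=o(N^\gamma)$.*

*Proof.* It suffices to consider $z$ with $\langle\omega,z\rangle>|\omega|e^{-N}\|z\|$. Then Lemma 4 applies. From $z=2z_+-|z|$ we get $\langle\omega,|z|\rangle\le2|\omega|m$. Hence (12) and (13) give

$$
M\le CN^{d-1}m,\qquad \|z_+\|^2_{L^2(D_N)}\ge cm^2N^{-d-(d^2-1)/2}=cm^2N^{-2\gamma}. \tag{16}
$$

Since $\langle\omega,z\rangle\le|\omega|m$, the first claim follows.

Suppose that the second claim is false. Then there are $t>0$, a sequence $N\to\infty$, and functions $z=z_N$ violating (15) with the constant $tN^\gamma$. Normalize them by $m=1$. By (16),

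$$
M\le CN^{d-1},\qquad\langle\omega,z\rangle\ge c,\qquad \|z_+\|_{L^2(D_N)}\le CN^{-\gamma}. \tag{17}
$$

By (14), $\int_{\partial D}z_+^3\,dS\le CN^{d-2\gamma}\to0$. Since $z_+\le1$, it follows that $\int qz_+\,dS\to0$. Therefore $z(x_0)\ge c>0$ for large $N$.

By (11), the functions $Z_N(x)=N^{1-d}z(x_0+x/N)$ are bounded on $N(\overline D-x_0)$, together with their first and second derivatives. Their local limits are bounded harmonic functions on a half space. For fixed $R$, the boundary integral of $|Z_N|$ over $|x|\le R$ equals

$$\int_{\partial D\cap B_{R/N}(x_0)}|z|\,dS\le C(R/N)^{1/2}\langle\omega,|z|\rangle\to0.$$

So every limit has zero boundary values, and it vanishes by reflection and Liouville's theorem. Consequently, $|\nabla z|=o(N^d)$ on $\overline D\cap B_{1/N}(x_0)$.

Consider the geodesics of $\partial D$ issuing from $x_0$ along which the initial derivative of $z$ is nonnegative. By (11), $z\ge z(x_0)/2$ on them up to the length $cN^{-(d+1)/2}$. These pieces cover a set of surface measure at least $cN^{-(d^2-1)/2}$. For any fixed $R$ and large $N$, we have $z\ge z(x_0)/4$ on the inner normals of length $RN^{-d}$ over this set. Thus $\|z_+\|^2_{L^2(D_N)}\ge cRN^{-2\gamma}$, which contradicts (17) if $R$ is large. ∎

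**Lemma 6** *Let $A=\overline D$ and $\mu=f+\omega\in\Lambda$, where $0\le f\in L^2(D)$ and $\omega$ is as in (15). If $(1+K_N(\omega))/\tau\to0$, then every accumulation point $\mu^*$ of $\mu_\varepsilon$ satisfies $\|p[\mu^*]\|\le\|p[\mu]\|$.*

*Proof.* The right side of (15) defines a sublinear functional on $L^2(D_N)\times L^2(\Omega)$. It dominates $\omega$ on the pairs $(z|_{D_N},z)$ with $z\in\mathcal H$. The Hahn–Banach theorem gives $\eta_N\in L^2(D_N)$ with

$$\eta_N\ge0,\qquad\|\eta_N\|\le K_N(\omega),\qquad|\langle\omega-\eta_N,z\rangle|\le|\omega|e^{-N}\|z\|\quad\forall z\in\mathcal H.$$

The test function $z=e^{x_1}$ bounds the masses of $\eta_N$. Their accumulation points are carried by $\partial D$ and are equivalent to $\omega$. Hence $\eta_N\rightharpoonup\omega$ by Lemma 3.

We apply (7) with $\eta=f+\eta_N$. On $\overline D$ we have $y_c-S_1u_\varepsilon=S_1(\bar u-u_\varepsilon)$, and $e^{-N}=a^2$. Thus

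$$\|w_\varepsilon\|^2\le\big(a\|f\|+aK_N(\omega)+b\|p[f+\eta_N]\|\big)^2+Ca^2.$$

Divide by $b^2$ and use (9). ∎

### 3.3. Regular active sets

**Theorem 2** *Let $A=\overline D$ with a regular domain $D$, and let $u_a<\bar u<u_b$ at some point of $\Gamma$. If (R) holds, then $\mu_\varepsilon\rightharpoonup\mu^\dagger$ and $p_\varepsilon\to p^\dagger$ in $L^2(\Omega)$.*

*Proof.* If $\Lambda$ has only one element, Lemma 2 gives the claim. Assume that it has more. All adjoint states equal $-\nu\bar u$ on an open part of $\Gamma$. By Lemma 3, at most one multiplier is carried by $\partial D$. So some multiplier charges $D$, and its balayage $\omega_0\in\Lambda$ satisfies $\omega_0\ge c\,dS$.

Take a compact set $D'\subset D$, a mean value kernel $\rho$ with small support, and $t\in(0,1)$. Then

$$\mu=(1-t)\Big(\rho*(\mu^\dagger|_{D'})+\mathcal B(\mu^\dagger|_{\overline D\setminus D'})\Big)+t\omega_0$$

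is a multiplier. By Lemmas 5 and 6, every accumulation point $\mu^*$ satisfies $\|p[\mu^*]\|\le\|p[\mu]\|$. Let $D'$ exhaust $D$, let the support of $\rho$ shrink, and let $t\to0$. Then $\mu\rightharpoonup\mu^\dagger$. Hence $\|p[\mu^*]\|\le\|p^\dagger\|$, that is, $\mu^*=\mu^\dagger$. ∎

## 4. Counterexamples

In this section $D:=\Omega'$ is an arbitrary regular domain and $u_a<0<u_b$. Except in Subsection 4.3, we take $y_c=0$. The Slater condition holds with $\hat u=u_b$.

The control $\bar u=0$ is optimal with multiplier $\sigma\ge0$ precisely if $S_2(y_d+\sigma)=0$ on $\Gamma$. In that case $A=\overline D$, and every multiplier $\mu$ satisfies

$$
\langle\mu,e^{x_1}\rangle=-(y_d,e^{x_1}). \tag{18}
$$

Fix a mean value kernel $\rho$ whose support has radius less than $\operatorname{dist}(D,\Gamma)$. For any measure $\sigma\ge0$ on $\overline D$ and any $\zeta\in C_c^\infty(\Omega)$, the smooth target

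$$
y_d=-\rho*\sigma-L\zeta\quad\text{gives}\quad\bar u=0,\quad\sigma\in\Lambda,\quad p[\sigma]=S_2(\rho*\sigma-\sigma)+\zeta. \tag{19}
$$

By the choice of $\zeta$, we can bring $p[\sigma]$ arbitrarily close to any given element of $L^2(\Omega)$.

Inserting (3) into (5) yields the projection formula

$$
\mu_\varepsilon=(h_\varepsilon-r_\varepsilon)_+\ \text{ in }D,\qquad h_\varepsilon=-a^{-2}S_1u_\varepsilon,\quad r_\varepsilon=\tau(S_2\mu_\varepsilon-p_\varepsilon)-\tau^2S_2p_\varepsilon. \tag{20}
$$

For fixed $\varepsilon$, the function $h_\varepsilon-r_\varepsilon\in C(\overline D)$ depends continuously on $y_d$.

### 4.1. Two types of multipliers

Fix a ball $B\supset D$ whose boundary touches $\partial D$, and a point $x_0\in\partial B\cap\partial D$. We first show that a point mass at $x_0$ empties the interior.

**Lemma 7** *Let $\bar u=0$, and let $\sigma=m_0\delta_{x_0}+f+q\,dS$ be a multiplier. Here $m_0>0$, $0\le f\in L^\infty(D)$, and $0\le q\in L^1(\partial D)$ vanishes near $x_0$. Let $R,\beta>0$ satisfy*

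$$|\sigma|+\|p[\sigma]\|\le R,\qquad\|f\|_{L^\infty(D)}+\int_{\partial D}q\,|x-x_0|^{2-d}dS\le\beta.$$

*Consider a compact set $D'\subset D$ and a sequence $\varepsilon\to0$ with $\tau/N^\gamma\to\lambda<\infty$. Suppose that $\lambda=0$, or that $\beta$ is below a positive bound depending only on $\lambda,m_0,R,D'$ and the domains. Then eventually $h_\varepsilon-r_\varepsilon<0$ on $D'$.*

*Proof. Step 1: a test function.* Let $\vartheta$ be the angular distance from $x_0$ on $\partial B$. For $k\in\mathbb N$ define

$$F_k=\Big(\frac{\sin(k\vartheta/2)}{k\sin(\vartheta/2)}\Big)^6,\qquad G_k=k^{d+1}(1-\cos\vartheta)F_k .$$

These are nonnegative spherical polynomials of degree at most $3k$, and $F_k\le\min\{1,C(k\vartheta)^{-6}\}$. Hence $\int G_k\,dS\le C$, and $G_k\to0$ uniformly away from $x_0$.

Let $U_k$ solve $LU_k=0$ in $B$ with boundary values $G_k$. By (10), $\int_BU_k\,dx\le C$, and

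$$U_k(x)\le C\ell_B(x)|x-x_0|^{-d}+o(1)$$

uniformly away from $x_0$. On $\partial D$ we have $\ell_B(x)\le C|x-x_0|^2$. Thus $\limsup_k\langle f+q\,dS,U_k\rangle\le C_0\beta$.

Put $t=m_0/(4C_0\beta)$, and let $z_k$ solve $Lz_k=0$ in $B$ with boundary values $F_k-tG_k$. Then $-tU_k\le z_k\le1$ in $B$ and $z_k(x_0)=1$. For large $k$, therefore,

$$
\langle\sigma,z_k\rangle\ge m_0/2. \tag{21}
$$

The positive part of the boundary values is supported within the distance $s=Ct^{-1/2}k^{-(d+1)/2}$ of $x_0$. Its contribution to $z_k(x)$ is at most $1$. For $|x-x_0|\ge2s$ it is also at most $Cs^{d-1}\ell_B(x)|x-x_0|^{-d}$.

For large $k$, the negative part is at least $ctk^{d-1}$ where $1/k\le\vartheta\le2/k$. Its contribution therefore has modulus at least $ct\,\ell_B(x)(|x-x_0|+1/k)^{-d}$. Since $s^{d-1}(1+1/(ks))^d\to0$, the inequality $z_k(x)>0$ forces $|x-x_0|<2s$, and then $\ell_B(x)\le Ct^{-1}k^{-d}$. For large $k$ we conclude that

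$$
|\{x\in B:z_k(x)>0\}|\le Ct^{-(d+1)/2}k^{-2\gamma}. \tag{22}
$$

A spherical harmonic of degree $l$ extends to a solution of $Lz=0$ in $\mathbb R^d$, with a radial factor between $r^l$ and $r^le^{r^2}$. So $z_k$ is a solution in all of $\mathbb R^d$, and $\|\partial_nz_k\|_{L^2(\Gamma)}\le(1+t)e^{Ck}$.

*Step 2: the height of $\mu_\varepsilon$.* Every adjoint state of (P) vanishes on $\Gamma$. By Lemma 2, $p_\varepsilon\to0$ in $C(\Gamma)$, so that $p_\varepsilon=-\nu u_\varepsilon$ on $\Gamma$ for small $\varepsilon$. By (1),

$$\langle\mu_\varepsilon-\sigma,z_k\rangle=(y_\varepsilon,z_k)+\nu(u_\varepsilon,\partial_nz_k)_{L^2(\Gamma)}=O(E_\varepsilon e^{Ck}).$$

Estimate (8) with $\alpha=1/2$, together with $b=O(aN^\gamma)$, gives $E_\varepsilon=O(e^{-N/14})$. Take $k=\lfloor c_1N\rfloor$ with a small $c_1>0$ depending only on the domains. Then (21) gives $\langle\mu_\varepsilon,z_k\rangle\ge m_0/4$ eventually. By (22),

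$$
Q:=\|\mu_\varepsilon\|_{L^\infty(D)}\ge\Theta N^{2\gamma},\qquad\Theta:=c\,m_0(m_0/\beta)^{(d+1)/2}. \tag{23}
$$

*Step 3: the remainder in (20).* From now on, constants may depend on $R$ and $D'$, but not on $\beta$. By (18) and Lemma 2, eventually $|\mu_\varepsilon|+\|p_\varepsilon\|\le C$. Hence $\|\mu_\varepsilon\|\le C\sqrt Q$. Since $Q\to\infty$, eventually also $\|y_\varepsilon-y_d\|\le\sqrt Q$. Thus $\kappa:=\|r_\varepsilon\|_{L^\infty(D)}\le C(\tau\sqrt Q+\tau^2)$, and

$$
\limsup\kappa/Q\le C\big(\lambda\Theta^{-1/2}+\lambda^2\Theta^{-1}\big). \tag{24}
$$

Under either hypothesis of the lemma, we may assume $\kappa\le Q/4$.

*Step 4: the sign in the interior.* Let $m$ and $M$ be the maxima of $h_\varepsilon$ and $|h_\varepsilon|$ on $\overline D$. Then $M\ge m\ge3Q/4$, and eventually $\|h_\varepsilon\|=e^N\|S_1u_\varepsilon\|\le e^NM$. So Lemma 4 applies to $h_\varepsilon$.

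On the set in (13) we have $\mu_\varepsilon\ge Q/8$. The bound on the mass gives $QN^{-d}(Q/M)^{(d+1)/2}\le C$. In view of (23), this implies

$$
W:=N^{1-d}M\ge c\,\Theta^{2/(d+1)}Q. \tag{25}
$$

Since $(h_\varepsilon-\kappa)_+\le\mu_\varepsilon$, estimate (14) yields $\int_{\partial D}(h_\varepsilon-\kappa)_+^2\,dS\le CN^dW$. Hence

$$\int_{\partial D}(h_\varepsilon)_+\,dS\le C\kappa+C\sqrt{N^dW}.$$

Insert $h_\varepsilon=2(h_\varepsilon)_+-|h_\varepsilon|$ into the Poisson formula of $D$. By (10) and (12),

$$h_\varepsilon-r_\varepsilon\le C\kappa+C\sqrt{N^dW}-cW\qquad\text{on }D'.$$

As $2\gamma>d$, (23) and (25) give $N^d/W\to0$. By (24) and (25), $\limsup\kappa/W$ is zero if $\lambda=0$, and it is as small as we wish if $\beta$ is small. So the right side is eventually negative. ∎

A multiplier that is the positive part of a solution behaves in the opposite way.

**Lemma 8** *Let $\bar u=0$, and let $\sigma=h_+|_D$ be a multiplier, where $Lh=0$ near $\overline D$. Consider a sequence $\varepsilon\to0$ with $\tau\to\tau_0\in[0,\infty]$. If $\tau_0=0$, then $\mu_\varepsilon\to\sigma$ in $L^2(D)$. If $\tau_0>0$, then every accumulation point $\mu^*$ satisfies*

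$$\|S_2(\mu^*-\sigma)\|\le2\|p[\sigma]-TS_2\sigma\|,$$

*where $T=(I+\tau_0S_2)^{-1}$ for $\tau_0<\infty$, and $T=0$ for $\tau_0=\infty$.*

*Proof.* By (7) with $\eta=\mu=\sigma$, we have $\|w_\varepsilon\|\le\|a\sigma-bp[\sigma]\|$. For $\tau_0=\infty$, (9) gives $\|p[\mu^*]\|\le\|p[\sigma]\|$, and the claim follows.

Let $\tau_0<\infty$. Then $\mu_\varepsilon$ is bounded in $L^2$, and $\|\mu^*-\tau_0p[\mu^*]\|\le\|\sigma-\tau_0p[\sigma]\|$. With $e=(I+\tau_0S_2)(\mu^*-\sigma)$, this reads

$$\|e\|^2\le-2(\sigma-\tau_0p[\sigma],e).$$

We have $\sigma=T\sigma+\tau_0TS_2\sigma$. By Lemma 3,

$$(T\sigma,e)=(\sigma,\mu^*-\sigma)\ge\langle\mu^*-\sigma,h\rangle=0.$$

Therefore $\|e\|\le2\tau_0\|p[\sigma]-TS_2\sigma\|$. For $\tau_0>0$, use $\tau_0\|S_2(\mu^*-\sigma)\|\le\|e\|$. For $\tau_0=0$, we get $\mu^*=\sigma$, and $\limsup\|\mu_\varepsilon\|\le\|\sigma\|$ makes the convergence strong. ∎

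### 4.2. The constraint $y\ge0$

Let $X$ be either $L^2(\Omega)$ or the Fréchet space $C^\infty(\overline\Omega)$. For $c_0>0$ put $h_0=c_0e^{x_1}$; as a measure, $h_0$ is restricted to $D$. Define

$$\mathcal Y(c_0)=\{y_d\in X:\ \bar u=0,\text{ and some multiplier satisfies }\mu\ge h_0\}.$$

This set is nonempty by (19). It is closed, since (18) bounds the masses.

The union of the sets $\mathcal Y(c_0)$ consists precisely of the targets for which the constraint is active on an open set and the multiplier is not unique. Indeed, a multiplier $\mu\ge h_0$ differs from $\mathcal B\mu$. Conversely, activity on an open set forces $\bar y=0$ by analyticity, and so $\bar u=0$. If the multiplier is not unique, Lemma 3 gives a multiplier $\mu$ with $\mu(D)>0$. For small $c_0$ we then have $\mathcal B\mu\ge\mathcal Bh_0$, and $h_0+\mathcal B\mu-\mathcal Bh_0$ is a multiplier.

Each $y_d\in\mathcal Y(c_0)$ has exactly one multiplier of the form

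$$\sigma(y_d)=h_0+\omega,\qquad\omega\ge0\text{ carried by }\partial D.$$

It is obtained with $\omega=\mathcal B(\mu-h_0)$, and it is unique by Lemma 3. By uniqueness and (18), it depends weak-$*$ continuously on $y_d$.

Both types of Subsection 4.1 are dense in $\mathcal Y(c_0)$.

**Lemma 9** *Let $y_d\in\mathcal Y(c_0)$. For each of the following two forms, there are targets $y_d^n\to y_d$ in $\mathcal Y(c_0)$ with multipliers $\sigma_n\rightharpoonup\sigma(y_d)$ of that form:*

*(a) $\sigma_n=\frac1n\delta_{x_0}+f_n$ with $0\le f_n\in L^\infty(D)$;*

*(b) $\sigma_n=(h_n)_+|_D$, where $Lh_n=0$ near $\overline D$ and $h_n\to h_0$ locally uniformly in $D$.*

*Proof.* Write $\sigma(y_d)=\sigma=h_0+\omega$. If $0\le\sigma_n\rightharpoonup\sigma$, then $y_d^n=y_d-\rho*(\sigma_n-\sigma)$ tends to $y_d$ in $X$. This target has the optimal control $0$ and the multiplier $\sigma_n$. It lies in $\mathcal Y(c_0)$ if $\mathcal B\sigma_n\ge\mathcal Bh_0$. For (a), it thus suffices to approximate $\omega$ by bounded nonnegative functions on $D$.

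For (b), fix $s>0$ and a finite sum $\sum m_j\delta_{x^j}$ with $m_j>0$ and distinct points $x^j\in\partial D$. Let $\Phi$ be the fundamental solution of $L$ and $n_j$ the outer normal at $x^j$. For small $t>0$ put

$$H_{j,t}(x)=c_{j,t}\,\partial^3_{n_j}\Phi(x-x^j-tn_j),$$

with $c_{j,t}>0$ chosen so that $\int_D(H_{j,t})_+\,dx=1$. The third derivative is at least $ct^{-d-1}$ on a ball of radius $ct$ about $x^j-tn_j$. Hence $c_{j,t}=O(t)$. So $H_{j,t}\to0$ uniformly away from $x^j$, and $(H_{j,t})_+\rightharpoonup\delta_{x^j}$.

The function $h=(1+s)h_0+\sum m_jH_{j,t}$ solves $Lh=0$ near $\overline D$. The difference $h_+-\sum m_j(H_{j,t})_+$ is uniformly bounded and tends to $(1+s)h_0$ pointwise in $D$. Therefore

$$h_+\rightharpoonup(1+s)h_0+\sum m_j\delta_{x^j}\qquad\text{as }t\to0.$$

Moreover, $h_+\ge(1+s/2)h_0$ outside a set $V_t\subset D$ with $|V_t|\to0$. By (10), the density of $\mathcal B(h_0\mathbf 1_{V_t})$ tends to zero uniformly, while $\mathcal Bh_0\ge c\,dS$. Thus $\mathcal B(h_+)\ge\mathcal Bh_0$ for small $t$. Now let $s\to0$ and $\sum m_j\delta_{x^j}\rightharpoonup\omega$, and take a diagonal sequence. ∎

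**Theorem 3** *Let $\Omega'$ be regular, $y_c=0$ and $u_a<0<u_b$. Assume $\liminf\phi/\xi=0$, as is the case for the Moreau–Yosida regularization. Then every $\mathcal Y(c_0)$ contains a dense $G_\delta$ set of targets with the following two properties:*

*(i) along one sequence $\varepsilon\to0$, the multipliers $\mu_\varepsilon$ eventually vanish on each compact subset of $\Omega'$;*

*(ii) along another sequence, $\mu_\varepsilon\to c_0e^{x_1}$ in $L^2_{\rm loc}(\Omega')$.*

*For these targets the dual variables diverge, and*

$$\liminf_{\varepsilon\to0}|\{\mu_\varepsilon>0\}|=0,\qquad\limsup_{\varepsilon\to0}|\{\mu_\varepsilon>0\}|=|\Omega'|.$$

*Proof.* Let $D'_j=\{x\in D:\ell_D(x)\ge1/j\}$, and consider the subsets

$$\mathcal G_j^-=\{y_d:\ h_\varepsilon-r_\varepsilon<0\text{ on }D'_j\text{ for some }\varepsilon<1/j\},$$

$$\mathcal G_j^+=\{y_d:\ \|\mu_\varepsilon-h_0\|_{L^2(D'_j)}<1/j\text{ for some }\varepsilon<1/j\}$$

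of $\mathcal Y(c_0)$. They are open by continuous dependence. The set $\mathcal G_j^-$ is dense by Lemma 9(a) and Lemma 7 with $\lambda=0$. The set $\mathcal G_j^+$ is dense by Lemma 9(b) and Lemma 8 with $\tau_0=0$. By Baire's theorem, the intersection of all these sets is a dense $G_\delta$ set. Its elements satisfy (i) and (ii). ∎

**Remark 1** For $\phi=0$, replacing $y_d$ by its orthogonal projection onto $\mathcal H$ changes the objective only by a constant and leaves $\mu_\varepsilon$ unchanged. Hence divergence also occurs for targets that are real analytic in $\Omega$.

We use the same category argument again in the following form.

**(B)** Let the data range over a nonempty open subset of a complete metric space, on which $\langle\mu_\varepsilon,\chi\rangle$ is continuous for each $\varepsilon$. Let $t_1<t_2$. If $\liminf\langle\mu_\varepsilon,\chi\rangle<t_1$ on one dense set and $\limsup\langle\mu_\varepsilon,\chi\rangle>t_2$ on another, then the dual variables diverge for some of these data.

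We also note that, by (1), for $\chi\in C_c^\infty(D)$,

$$
\|p[\mu^*]\|\le\|p[\sigma]\|\quad\Longrightarrow\quad|\langle\mu^*-\sigma,\chi\rangle|\le2\|L\chi\|\,\|p[\sigma]\|. \tag{26}
$$

**Theorem 4** *Let $\Omega'$ be regular, $y_c=0$ and $u_a<0<u_b$. If (R) fails, then there is a target $y_d\in C^\infty(\overline\Omega)$ with $\bar u=0$ and $A=\overline{\Omega'}$ for which the dual variables diverge.*

*Proof.* Let $\lambda=\liminf\tau/N^\gamma<\infty$.

*Case 1: $\lambda=0$.* By Theorem 3 we may assume $\tau_0:=\liminf\tau\in(0,\infty]$. Take $X=C^\infty(\overline\Omega)$, $c_0=1$, the operator $T$ of Lemma 8, and $0\le\chi\in C_c^\infty(D)$ with $\langle h_0,\chi\rangle=1$. Let $\mathcal U$ consist of those $y_d\in\mathcal Y(1)$ for which $\sigma=\sigma(y_d)$ satisfies

$$2\|L\chi\|\,\|p[\sigma]-TS_2\sigma\|<1/2.$$

This set is open in $\mathcal Y(1)$. It is nonempty by (19) with $\sigma=h_0$.

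By Lemmas 9(a) and 7, $\liminf\langle\mu_\varepsilon,\chi\rangle=0$ on a dense subset of $\mathcal U$. Next take $y_d\in\mathcal U$ and the approximations of Lemma 9(b). Then $\langle\sigma_n,\chi\rangle\to1$, and $p[\sigma_n]-TS_2\sigma_n$, formed with $y_d^n$, tends to $p[\sigma]-TS_2\sigma$. By Lemma 8 and (1), the targets $y_d^n$ satisfy $\limsup\langle\mu_\varepsilon,\chi\rangle>1/2$ for large $n$. Now apply (B).

*Case 2: $\lambda>0$.* Then $\tau\ge cN^\gamma$ for all small $\varepsilon$. Take $0\le\chi\in C_c^\infty(D)$ with $\int\chi\,dx=1$. For $0<s'\le s\le1$, let $q$ range over

$$\Big\{q\ge0:\ \int_{\partial D}q\,|x-x_0|^{2-d}dS\le s'\Big\},$$

which is complete in the weighted $L^1$-metric. Define $y_d$ by (19) with

$$\sigma=\sigma_q=\delta_{x_0}+s\mathbf 1_D+q\,dS.$$

Fix $R$ with $|\sigma_q|+1\le R$ for all such $s,s',q$. Choose $s$ so small that Lemma 7 applies with $m_0=1$, $\beta=2s$ and $D'=\operatorname{supp}\chi$. Then choose $\zeta$, independent of $q$, and finally $s'$, so that for all $q$

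$$\|p[\sigma_q]\|\le1,\qquad2\|L\chi\|\,\|p[\sigma_q]\|<s/2.$$

The densities $q$ that vanish near $x_0$ are dense. For them, $\liminf\langle\mu_\varepsilon,\chi\rangle=0$ by Lemma 7.

The densities with $q\ge c|x-x_0|^{-1/2}$ for some $c>0$ are dense as well. For them, Lemma 5 gives $K_N(\delta_{x_0}+q\,dS)=o(\tau)$. By Lemma 6 and (26), every accumulation point satisfies $\langle\mu^*,\chi\rangle>s/2$. Again (B) applies. ∎

### 4.3. Hölder continuous bounds

**Theorem 5** *Let $\Omega'$ be regular and $u_a<0<u_b$. If (H) fails, then there are $y_d\in C^\infty(\overline\Omega)$ and a nonpositive $y_c\in C^{0,\alpha}(\overline{\Omega'})$ for which the dual variables diverge.*

*Proof.* By Theorem 4 we may assume $\tau\to\infty$. Since (H) fails, $b\le C\theta$ along some sequence.

Choose coordinates and $r_0>0$ with $\overline{B_{3r_0}(0)}\subset D$. Let $\tilde\rho$ be a mean value kernel supported in $\{2r_0\le|x|\le3r_0\}$, and put $Z=\{0\}\cup\operatorname{supp}\tilde\rho$. Take $\chi\in C_c^\infty(B_{r_0}(0))$ with $0\le\chi\le1=\chi(0)$. Define $y_d$ by (19) with $\sigma=\delta_0$, choosing $\zeta$ so that $2\|L\chi\|\,\|p[\delta_0]\|<1/2$.

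We set $y_c=-g$, where $g$ ranges over

$$\{g\in C(\overline D):\ g\ge0,\quad g=0\text{ on }Z,\quad|g(x)-g(x')|\le H|x-x'|^\alpha\}.$$

This set is complete in the maximum norm, and the constant $H$ is fixed below. For every such $g$ we have $\bar u=0$, and both $\delta_0$ and $\tilde\rho$ are multipliers.

The functions $(g-s)_+$, $s>0$, form a dense subset, and they vanish near the origin. For such a bound, every mean value kernel $\rho'$ with small support is a multiplier. By (7) with $\eta=\mu=\rho'$ and by (9), all accumulation points satisfy $\|p[\mu^*]\|\le\|p[\rho']\|$. Letting $\rho'\rightharpoonup\delta_0$ and using (26), we get $\langle\mu^*,\chi\rangle>1/2$.

A second dense subset consists of the functions

$$\max\{g,\min\{s,H\operatorname{dist}(\cdot,Z)^\alpha\}\},\qquad s>0.$$

Let $g$ now be of this form. By (7) with $\eta=\mu=\tilde\rho$, eventually $\langle\mu_\varepsilon,g\rangle+\|w_\varepsilon\|^2\le Cb^2$. By (18) and Lemma 2, eventually $\|p_\varepsilon\|\le C$, and hence $a\|\mu_\varepsilon\|\le Cb$. These constants do not depend on $g$ or $H$.

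Let $r=a^{2/(\alpha+d)}$. Along the chosen sequence we obtain $\langle\mu_\varepsilon,g\rangle\le Cr^\alpha$ and $\|\mu_\varepsilon\|\le Cr^{-d/2}$. For fixed $t>0$ and small $\varepsilon$, we have $g\ge H(tr)^\alpha$ on $B_{r_0}(0)\setminus B_{tr}(0)$. Therefore

$$\langle\mu_\varepsilon,\chi\rangle\le\|\mu_\varepsilon\|\,|B_{tr}(0)|^{1/2}+\frac{\langle\mu_\varepsilon,g\rangle}{H(tr)^\alpha}\le Ct^{d/2}+\frac{C}{Ht^\alpha}.$$

Choose first $t$ and then $H$ so that the right side is less than $1/4$. Then (B) completes the proof. ∎

We close with the consequences for power-type parameters. Let $\psi=1$, $\phi=\varepsilon$ and $\xi=\varepsilon^k$ with $k>0$. The dual variables converge for all $C^{0,\alpha}$ bounds exactly when $k>1+d/\alpha$. They converge for all problems covered by Theorem 2 exactly when $k>1$. We have not obtained a rate for this convergence. Also, the genericity in Theorem 3 is relative to the sets $\mathcal Y(c_0)$, not to the space of all targets.
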